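# Hiding Probability Distributions with Few Dummies: The Worst-Case Privacy–Cost–Quality Tradeoff for Concentrated Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A local mechanism provides distribution privacy if its output hides which distribution generated its input. We study mechanisms that see only the input and report $k$ points, where the quality loss is the distance from the input to the nearest reported point. Suppose that the candidate distributions are known and have affine dimension at most $m$, and that the population, a mixture of them, is $\sigma$-concentrated on a finite metric space. For $2\le k\le m/4$, $\varepsilon\ge0$ and $\delta\le1/4$, we prove that the optimal expected loss under $(\varepsilon,\delta)$-distribution privacy, in the worst case over such instances, is
$$\Theta\Bigl(\sigma\min\bigl\{(m/k)^{1/2}e^{-\varepsilon/3},\ (m/k)^{3/2}e^{-\varepsilon}\bigr\}\Bigr).$$
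The upper bound holds with $\delta=0$. It uses a balanced tupling mechanism, which perturbs the input and its dummies jointly and is not claimed to be computationally efficient. When there are finitely many candidates and each is concentrated, we also show that hiding them is equivalent to hiding points of a Wasserstein space, up to factors of two and explicit additive terms. Finally, in the same parameter range, we determine the worst-case tradeoff up to constants for uniform locations on a fine planar grid, and up to a factor $O(\sqrt{\ln m})$ for long traces from any fixed nondegenerate i.i.d. source.

**Keywords:** distribution privacy · obfuscation mechanism · dummy data · location privacy · concentration of measure · Wasserstein metric

## 1 Introduction

*Differential privacy* [5] limits what an observer can learn about the input of a randomized algorithm. In a location based service (LBS), for example, a user can perturb her location before sending a query [1]. Often, however, the secret is an attribute, such as her gender or whether she is at home, that determines the *distribution* of her locations.

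Kawamoto and Murakami [10] formalized the protection of such attributes as *distribution privacy* (DistP). They showed that point perturbation provides DistP when the noise is calibrated to the $\infty$-Wasserstein distance. To reduce the noise, they introduced the *tupling mechanism*, which places the perturbed input among random dummies. The provider answers a query for each entry, and the user keeps the best answer.

This involves three competing quantities: the privacy level $(\varepsilon,\delta)$, the number $k$ of queries, and the quality loss. The design of mechanisms that minimize loss and cost under DistP was left open in [10]. In particular, that work does not determine how much loss a dummy can save, or how many dummies a unit of $\varepsilon$ is worth.

To illustrate the problem, consider a user who submits a trace of $N$ locations and wants to hide each of $m$ binary attributes. Each attribute may depend on the whole trace in an arbitrary way. The mechanism knows the distribution of traces for every attribute value, but is not told the user's values. With $m+1$ queries it can hide the attributes without any loss, by an extreme-point argument [14]. The question is what happens when far fewer queries are affordable.

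We answer this for populations that are *$\sigma$-concentrated*, meaning that all $1$-Lipschitz statistics have sub-Gaussian fluctuations of scale $\sigma$. For traces of a fixed contracting Markov chain, with the loss averaged over time, $\sigma=O(1/\sqrt N)$. The answer is expressed by
$$F(r,\varepsilon)=\min\bigl\{r^{1/2}e^{-\varepsilon/3},\ r^{3/2}e^{-\varepsilon}\bigr\},\qquad r=m/k,$$
where $m$ bounds the affine dimension of the family of distributions to be hidden.

**Our contributions.** All data domains are finite metric spaces, and the distributions are known to the designer.

- We introduce the *balanced tupling mechanism*. For a $\sigma$-concentrated population, it provides perfect DistP with expected loss at most $5\sigma\sqrt{m/k}$ (Theorem 1). No bound on the likelihood ratios or on the size of the domain is needed.
- We show how to exchange privacy for dummies. For the same populations and $2\le k\le m$, this gives $(\varepsilon,0)$-DistP with loss at most $35\sigma F(m/k,\varepsilon)$ (Theorem 2).
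- We prove a matching worst-case lower bound for all mechanisms when $2\le k\le m/4$ and $\delta\le1/4$ (Theorem 3). Hence the exponent $\varepsilon/3$ and the change of regime at $e^\varepsilon=(m/k)^{3/2}$ are inherent.
- For every finite family of concentrated distributions, we compare the optimal loss with that of local differential privacy on the family itself, equipped with the $1$-Wasserstein metric. The two agree up to factors of two in the loss and in $k$, and additive terms proportional to $\sigma$ (Theorem 4).
- We show that the same function $F$ governs uniform planar locations and, up to a factor $O(\sqrt{\ln m})$, long i.i.d. traces (Theorems 5 and 6).

The proofs are given in the Appendix.

## 2 Preliminaries

In this section we fix notation and recall the notions and tools that we use.

### 2.1 Notations for Probability Distributions

Let $[n]=\{1,\dots,n\}$, and let $\mathbb D\mathcal X$ be the set of distributions over a finite set $\mathcal X$. For a randomized algorithm $A:\mathcal X\to\mathbb D\mathcal Y$ and any function $\kappa:\mathcal X\to\mathbb R$, we write $A^\#(\kappa)[y]=\sum_x\kappa[x]A(x)[y]$. When $\kappa$ is a distribution, this is the output distribution of $A$.

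For $\Lambda\subseteq\mathbb D\mathcal X$, we denote by $\dim\Lambda$ the dimension of its affine hull.

### 2.2 Differential Privacy (DP) and Distribution Privacy (DistP)

**Definition 1 (DistP [10]).** An algorithm $A:\mathcal X\to\mathbb D\mathcal Y$ provides *$(\varepsilon,\delta)$-DistP w.r.t. $\Lambda$* if for all $\lambda,\lambda'\in\Lambda$ and $R\subseteq\mathcal Y$,
$$A^\#(\lambda)[R]\le e^\varepsilon A^\#(\lambda')[R]+\delta .$$
We call $(0,0)$-DistP *perfect*. We say that $A$ provides (local) *$(\varepsilon,\delta)$-DP* if it provides $(\varepsilon,\delta)$-DistP w.r.t. the set of all point distributions.

### 2.3 Wasserstein Metric and Concentration

Let $d$ be a metric on $\mathcal X$. The *$1$-Wasserstein distance* $W_1(\lambda,\lambda')$ is the minimum of $\mathbb E\,d(x,x')$ over the couplings of $\lambda$ and $\lambda'$. By Kantorovich duality, it equals the maximum of $\mathbb E_\lambda\varphi-\mathbb E_{\lambda'}\varphi$ over $1$-Lipschitz functions $\varphi$.

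**Definition 2 (Concentration).** A distribution $\mu$ is *$\sigma$-concentrated* if $\mathbb E_\mu e^{t(\varphi-\mathbb E_\mu\varphi)}\le e^{t^2\sigma^2/2}$ for all $t\in\mathbb R$ and all $1$-Lipschitz $\varphi:\mathcal X\to\mathbb R$.

*Example 1 (Markov traces).* Let $\mu$ be the law of $N$ steps of a Markov chain whose transition rows are pairwise within total variation distance $1-\gamma$. Then $\mu$ is $\frac1{2\gamma\sqrt N}$-concentrated for the normalized Hamming metric [13, 3].

The following properties are standard.

**Lemma 1 (Properties of concentration).**

1. If $\mu$ is $\sigma$-concentrated and $\varphi_1,\dots,\varphi_n$ are $1$-Lipschitz, then $\mathbb E_\mu\max_s(\varphi_s-\mathbb E_\mu\varphi_s)\le\sigma\sqrt{2\ln n}$.
2. If $\mu$ is $\sigma$-concentrated and $\mu[S]>0$, then $\mathbb E_\mu d(x,S)\le\sigma\sqrt{2\ln(1/\mu[S])}$.
3. A product of $\sigma_l$-concentrated distributions is $(\sum_l\sigma_l^2)^{1/2}$-concentrated for the sum of the metrics.
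4. Every distribution on a space of diameter $D$ is $D/2$-concentrated.

### 2.4 Yao–Yao Partitions

We use the partition theorem of Yao and Yao [18], in the form proved by Lehec [12, Theorem 3 and Proposition 4].

**Fact 1.** Let $P$ be a Borel probability measure on $\mathbb R^m$ that vanishes on every hyperplane. There are a point $t$ and $2^m$ closed convex sets, each of measure $2^{-m}$, such that every closed half-space containing $t$ contains one of these sets.

## 3 A Model for Privacy, Cost, and Quality Loss

In this section we define the optimization problem.

**Definition 3 (Tuple mechanism and quality loss).** A *$k$-tuple mechanism* is a randomized algorithm $A:\mathcal X\to\mathbb D(\mathcal X^k)$. Its *loss* under $\mu\in\mathbb D\mathcal X$ is
$$L_\mu(A)=\mathbb E_{x\sim\mu,\ \bar y\sim A(x)}\min_{l\in[k]}d(x,y_l).$$

This is the loss used in [10], with $k-1$ dummies. The entries may depend on $x$ and on each other in any way. A shorter tuple can be padded by repeating an entry, which affects neither privacy nor loss.

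**Definition 4 (Optimal worst-case loss).** A family $\Lambda$ is an *$m$-family for* a population $\mu$ if $\dim\Lambda\le m$ and $\mu$ lies in the convex hull of $\Lambda$. We define
$$L^*(\mu;m,k,\varepsilon,\delta)=\sup_\Lambda\ \min_A\ L_\mu(A),$$
where $\Lambda$ ranges over the $m$-families for $\mu$, and $A$ over the $k$-tuple mechanisms providing $(\varepsilon,\delta)$-DistP w.r.t. $\Lambda$.

For example, the conditional distributions given one attribute with $m+1$ values form an $m$-family. So do the $2m$ conditional distributions for $m$ binary attributes that are each protected separately.

Recall that the tupling mechanism [10] inserts a perturbed input $A_0(x)$ at a uniformly random position among i.i.d. dummies. Such dummies add no privacy when $\delta=0$.

**Proposition 1 (Independent dummies).** If a tupling mechanism provides $(\varepsilon,0)$-DistP w.r.t. $\Lambda$, then so does its point mechanism $A_0$ alone.

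## 4 Distribution Obfuscation by Balanced Dummies

In this section we construct the mechanisms for the upper bound. In view of Proposition 1, we draw the dummies first and then perturb the whole tuple.

### 4.1 Balanced Tupling Mechanism

The perturbation is supplied by the next lemma.

**Lemma 2 (Balancing).** Let $\pi$ be $\tau$-concentrated on a finite metric space $(\mathcal Z,c)$. Let $\mathcal G$ be a linear space of dimension at most $m$, consisting of functions on $\mathcal Z$ that sum to zero. Then there is a $B:\mathcal Z\to\mathbb D\mathcal Z$ such that $B^\#(g)=0$ for all $g\in\mathcal G$, $B^\#(\pi)=\pi$, and
$$\mathbb E_{z\sim\pi,\ z'\sim B(z)}\,c(z,z')\le5\tau\sqrt m .$$

Finding $B$ is a linear program, whose dual assigns a vector in $\mathbb R^m$ to each output. A Yao–Yao partition of these vectors bounds the dual value by distances to $2^m$ sets of measure at least $2^{-m}$. Concentration controls all these distances at once.

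Let $T(x)$ insert $x$ at a uniformly random position among $k-1$ independent samples of $\mu$. We apply Lemma 2 with
$$\mathcal Z=\mathcal X^k,\quad \pi=\mu^k,\quad c(\bar z,\bar z')=\tfrac1k\textstyle\sum_ld(z_l,z_l'),\quad \mathcal G=\operatorname{span}\{T^\#(\lambda-\mu):\lambda\in\Lambda\}.$$

> **Algorithm 1.** Balanced tupling mechanism
>
> **Input:** a point $x$. **Output:** a tuple $\bar y\in\mathcal X^k$.
>
> 1. Draw $l$ uniformly from $[k]$ and set $z_l=x$.
> 2. Draw $z_j\sim\mu$ independently for all $j\ne l$.
> 3. Return $\bar y\sim B(z_1,\dots,z_k)$.

### 4.2 Privacy and Quality Loss of the Balanced Tupling Mechanism

**Theorem 1 (Perfect DistP of balanced tupling).** Let $\mu$ be $\sigma$-concentrated, $\Lambda$ be an $m$-family for $\mu$, and $k\ge1$. The mechanism $Q$ of Algorithm 1 satisfies $Q^\#(\lambda)=\mu^k$ for every $\lambda\in\Lambda$, and $L_\mu(Q)\le5\sigma\sqrt{m/k}$.

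Thus the attacker sees exactly $k$ independent samples of the population, whichever $\lambda$ generated the input. Intuitively, adding dummies leaves the number of constraints at $m$, while the perturbation needed to satisfy them is shared by $k$ entries.

For $k>m$ no perturbation is needed. This follows from the extreme-point argument of Rassouli and Gündüz [14].

**Proposition 2 (Zero loss).** If $\dim\Lambda\le m$, then some $(m+1)$-tuple mechanism provides perfect DistP w.r.t. $\Lambda$ and always includes its input in its output.

### 4.3 Exchanging Privacy for Dummies

A positive $\varepsilon$ lets the user simulate a long tuple while sending only the useful part of it.

**Lemma 3 (Exchange).** Let $K,h$ be positive integers and $\varepsilon\ge0$. Let $A_1$ be a $Kh$-tuple mechanism and $A_2$ an $h$-tuple mechanism, both providing perfect DistP w.r.t. $\Lambda$. Then some $2h$-tuple mechanism $A$ provides $(\varepsilon,0)$-DistP w.r.t. $\Lambda$ and satisfies, for every $\mu$,
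$$L_\mu(A)\le L_\mu(A_1)+Ke^{-\varepsilon}L_\mu(A_2).$$

We take $A_2$ from Theorem 1, and $A_1$ from either Theorem 1 or Proposition 2. These two choices give the two terms of $F$.

**Theorem 2 (Achievable tradeoff).** Let $\mu$ be $\sigma$-concentrated, $2\le k\le m$, and $\varepsilon\ge0$. Then
$$L^*(\mu;m,k,\varepsilon,0)\le35\,\sigma F(m/k,\varepsilon).$$

## 5 Optimality of the Tradeoff

In this section we show that Theorem 2 is optimal in the worst case, up to a constant factor. The hard families combine two kinds of attributes, corresponding to the two terms in Lemma 3.

**Definition 5 (Separated system).** Let $\Delta,\theta>0$. An *$(n,q,\Delta,\theta)$-system* in $(\mathcal X,d,\mu)$ consists of pseudometrics $d_1,\dots,d_n$ with $\sum_td_t\le d$, and sets $E_{t,a}\subseteq\mathcal X$ for $t\in[n]$ and $a\in[q]$, such that
$$\mu[E_{t,a}]\ge\theta/q\qquad\text{and}\qquad d_t(E_{t,a},E_{t,a'})\ge2\Delta\quad\text{for }a\ne a'.$$

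Such a system describes $n$ attributes with $q$ values each, where missing the true value of an attribute costs at least $\Delta$.

**Lemma 4 (Two kinds of attributes).** Suppose that $(\mathcal X,d,\mu)$ has an $(n_1,Kk,\Delta_1,\theta)$-system and an $(n_2,2k,\Delta_2,\theta)$-system. Let $\Lambda$ consist of $\mu$ and its conditional distributions on the sets of both systems. If a $k$-tuple mechanism $A$ provides $(\varepsilon,\delta)$-DistP w.r.t. $\Lambda$ with $\delta<1/2$, then
$$L_\mu(A)\ge\frac{\theta(1-2\delta)}2\min\Bigl\{n_1\Delta_1,\ \frac{K}{2e^\varepsilon}\,n_2\Delta_2\Bigr\}.$$

Intuitively, a tuple that is accurate on the first kind of attribute raises some likelihoods by a factor $K$. Privacy then keeps the likelihoods of the second kind above about $Ke^{-\varepsilon}$, even for values absent from the tuple.

**Theorem 3 (Matching lower bound).** Let $\sigma>0$, $2\le k\le m/4$, $\varepsilon\ge0$, and $0\le\delta<1/2$. There is a $\sigma$-concentrated distribution $\mu$ on a finite metric space such that
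$$L^*(\mu;m,k,\varepsilon,\delta)\ge\frac{1-2\delta}{64}\,\sigma F(m/k,\varepsilon).$$

Theorems 2 and 3 give our main result. For $2\le k\le m/4$, $\varepsilon\ge0$ and $\delta\le1/4$,
$$\sup_{\mu\ \sigma\text{-concentrated}}L^*(\mu;m,k,\varepsilon,\delta)=
\begin{cases}
\Theta\bigl(\sigma(m/k)^{1/2}e^{-\varepsilon/3}\bigr)&\text{if }e^\varepsilon\le(m/k)^{3/2},\\[2pt]
\Theta\bigl(\sigma(m/k)^{3/2}e^{-\varepsilon}\bigr)&\text{otherwise,}
\end{cases}$$
with absolute constants. In both regimes the bound depends on $k$ and $\varepsilon$ only through $ke^{2\varepsilon/3}$. In this sense, a privacy budget $\varepsilon$ is worth a factor $e^{2\varepsilon/3}$ in the number of queries. Allowing $\delta=1/4$ instead of $\delta=0$ improves the worst-case loss by at most a constant factor.

## 6 Distribution Obfuscation by Point Obfuscation in the Wasserstein Space

In this section we consider individual families. The population need not be concentrated, since the candidate distributions may be far apart. We assume instead that each candidate is concentrated, and we bound the loss under every candidate.

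Fix $(\varepsilon,\delta)$ and a finite family $\Lambda$. We compare
$$L^{\rm dist}(k)=\min_A\max_{\lambda\in\Lambda}L_\lambda(A)
\quad\text{and}\quad
L^{\rm pt}(k)=\min_M\max_{\lambda\in\Lambda}\ \mathbb E_{\bar\nu\sim M(\lambda)}\min_{a\in[k]}W_1(\lambda,\nu_a).$$
Here $A$ ranges over the $k$-tuple mechanisms providing $(\varepsilon,\delta)$-DistP w.r.t. $\Lambda$, and $M:\Lambda\to\mathbb D(\Lambda^k)$ ranges over the mechanisms providing $(\varepsilon,\delta)$-DP. Note that $M$ receives the secret distribution itself, whereas $A$ receives a single sample of it.

**Theorem 4 (DistP and DP in the Wasserstein space).** Let $\Lambda$ consist of at most $m+1$ distributions, each $\sigma$-concentrated. For all $k\ge1$, $\varepsilon\ge0$ and $\delta\in[0,1]$,
$$L^{\rm dist}(2k)\le L^{\rm pt}(k)+5\sigma\sqrt{m/k},
\qquad
L^{\rm pt}(k)\le2L^{\rm dist}(k)+3\sigma\sqrt{\ln(m+1)} .$$
For fixed $\varepsilon$ and $\delta<1/2$, and $k\le m/8$, the term $\sigma\sqrt{m/k}$ is of optimal order as $m/k\to\infty$.

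The $\infty$-Wasserstein theorem of [10] gives an amount of noise that is sufficient. For concentrated candidates, Theorem 4 gives bounds in both directions, in terms of the smaller metric $W_1$.

## 7 Application to Attribute Privacy in LBSs

The population in Theorem 3 is constructed for the lower bound. In this section we show that $F$ also governs two natural populations.

### 7.1 Single Locations

For a single location in a city, $\sigma$ is comparable to the diameter, so Theorem 1 says little. Lemmas 3 and 4 still determine the tradeoff.

**Theorem 5 (Planar locations).** Let $\mu$ be uniform on $\{1/N,2/N,\dots,1\}^2$ with the Euclidean metric. If $2\le k\le m/4$, $\varepsilon\ge0$, $\delta\le1/4$, and $N$ is large enough in terms of $m$, then, with absolute constants,
$$L^*(\mu;m,k,\varepsilon,\delta)=\Theta\Bigl(\frac{F(m/k,\varepsilon)}{\sqrt m}\Bigr)=\Theta\Bigl(\frac1{\sqrt k}\min\Bigl\{e^{-\varepsilon/3},\ \frac mk\,e^{-\varepsilon}\Bigr\}\Bigr).$$

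### 7.2 Location Traces

Let $(\mathcal X_0,d_0)$ be a finite metric space of diameter $D$, and let $\rho\in\mathbb D\mathcal X_0$ not be a point distribution. Let $s>0$ be the largest standard deviation of a $1$-Lipschitz function under $\rho$. We equip $\mathcal X_0^N$ with the metric $d(x,y)=\frac1N\sum_jd_0(x_j,y_j)$.

**Theorem 6 (I.i.d. traces).** There is an absolute constant $c_0>0$ such that, if $2\le k\le m/4$, $\varepsilon\ge0$, $\delta\le1/4$, and $N$ is large enough in terms of $m$ and the source, then
$$\frac{c_0\,s}{\sqrt{\ln m}}\cdot\frac{F(m/k,\varepsilon)}{\sqrt N}\ \le\ L^*(\rho^N;m,k,\varepsilon,\delta)\ \le\ 18D\cdot\frac{F(m/k,\varepsilon)}{\sqrt N}.$$

By Theorem 1, the loss of perfect DistP on these traces tends to zero whenever $m=o(kN)$. In contrast, a single output that protects each bit of a uniform binary trace with $\varepsilon$-DP gets each bit wrong with probability at least $1/(1+e^\varepsilon)$, for every $N$.

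## 8 Related Work

**Distribution privacy.** DistP, the tupling mechanism, and the nearest-entry loss are due to Kawamoto and Murakami [10]. Their bound for tupling has $\delta>0$ and concerns distributions with small output probabilities. It is not accompanied by a lower bound. Their coupling mechanism [11] achieves perfect DistP when it is told the input distribution, and profile-based privacy [7] makes a similar assumption. The Wasserstein mechanism of Song et al. [16] calibrates noise to the $\infty$-Wasserstein distance. Our mechanisms are not told the secret. The last step of the mechanism for Theorem 4 is the coupling mechanism of [11].

**Perfect privacy and simultaneous transport.** Rassouli and Gündüz [14] express optimal perfect privacy as a linear program, and Proposition 2 is a form of their argument. Latent-variable private information retrieval [15] likewise queries sets that reveal nothing about an attribute. Wang and Zhang [17] develop duality for transporting several measures by one kernel, and related problems arise in fairness without access to the sensitive attribute [4, 20]. The geometric step in Lemma 2 is analogous to Gromov's waist inequality [9], with convex hulls in place of fibers. To our knowledge, these works do not give the joint dependence of the loss on $m$, $k$ and $\varepsilon$.

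**Point privacy with several outputs.** Subset selection [19] reports a set under local DP, and Goel et al. [8] study multiple selections under geographic DP. Lemma 3 mixes in a common output distribution, as in randomized response and the privacy blanket [2]. The exponent $\varepsilon/3$ also occurs for the two-dimensional staircase mechanism [6], which is consistent with Theorem 5. In Theorems 2 and 3 it appears without any restriction on the dimension of the data.

## 9 Conclusion

We have determined, up to constants, the worst-case tradeoff among DistP, the number of queries, and the quality loss for concentrated populations, when $2\le k\le m/4$ and $\delta\le1/4$. We have also related DistP for concentrated candidates to DP in the $1$-Wasserstein space, and applied the results to planar locations and traces.

Several questions remain. Our mechanisms require exact knowledge of the distributions and solve linear programs over spaces of tuples, so efficient versions are left for future work. We have no matching lower bound for $m/4<k\le m$, and Theorem 6 leaves a gap of $\sqrt{\ln m}$.

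## Appendix A. Proofs of Technical Results

### A.1 Basic Properties

**Proof of Lemma 1.** (1) By Jensen's inequality, the expectation is at most $t^{-1}\ln(ne^{t^2\sigma^2/2})$ for every $t>0$. Optimize over $t$.

(2) The function $\varphi=d(\cdot,S)$ vanishes on $S$, so $\mu[S]e^{t\mathbb E\varphi}\le\mathbb Ee^{-t(\varphi-\mathbb E\varphi)}\le e^{t^2\sigma^2/2}$. Take logarithms and optimize over $t>0$.

(3) Integrate out one coordinate at a time. Every partial average of a $1$-Lipschitz function is $1$-Lipschitz in each remaining coordinate, so coordinate $l$ contributes a factor of at most $e^{t^2\sigma_l^2/2}$.

(4) This is Hoeffding's lemma. ∎

**Proof of Proposition 1.** Let $\nu$ be the dummy distribution and fix $y$. If $\nu[y]>0$, the tuple $(y,\dots,y)$ has probability $A_0^\#(\lambda)[y]\,\nu[y]^{k-1}$. If $\nu[y]=0$, choose $y'$ with $\nu[y']>0$. Then $(y,y',\dots,y')$ has probability $\frac1kA_0^\#(\lambda)[y]\,\nu[y']^{k-1}$. In both cases, DistP at this tuple gives $A_0^\#(\lambda)[y]\le e^\varepsilon A_0^\#(\lambda')[y]$. ∎

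**Proof of Proposition 2.** Consider the cone of functions $w:\mathcal X\to[0,\infty)$ for which $\sum_x\lambda[x]w(x)$ is the same for all $\lambda\in\Lambda$. It is cut out of the nonnegative orthant by at most $m$ linear equations. Hence each extreme ray has a support of size at most $m+1$.

The constant function $1$ lies in the cone, so $1=\sum_jw_j$ for finitely many $w_j$ on extreme rays. On input $x$, choose $j$ with probability $w_j(x)$ and output the support of $w_j$ in a fixed order. The output contains $x$, and the law of $j$ is the same for all $\lambda\in\Lambda$. ∎

### A.2 The Balancing Lemma

We first transfer Fact 1 to finite distributions.

**Lemma 5.** Let $\pi\in\mathbb D\mathcal Z$ and $a:\mathcal Z\to\mathbb R^m$. There are $t\in\mathbb R^m$ and sets $S_1,\dots,S_{2^m}\subseteq\mathcal Z$, each with $\pi[S_i]\ge2^{-m}$, such that for every $u\in\mathbb R^m$ some $S_i$ is contained in $\{z:\langle a(z)-t,u\rangle\le0\}$.

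*Proof.* Let $U$ be uniform on the unit ball and independent of $z\sim\pi$. For each integer $j\ge1$, apply Fact 1 to the law of $a(z)+U/j$. This gives a point $t_j$ and sets $C_{j,i}$.

All these laws are supported in one closed ball. Each $t_j$ lies in this ball, since otherwise some half-space containing $t_j$ would have measure zero. Let
$$p_{j,i}(z)=\pi[z]\Pr[a(z)+U/j\in C_{j,i}],$$
and pass to a subsequence along which $t_j\to t$ and $p_{j,i}\to p_i$ for every $i$. Put $S_i=\{z:p_i(z)>0\}$. Since $p_i\le\pi$ and $\sum_zp_i(z)=2^{-m}$, we have $\pi[S_i]\ge2^{-m}$.

Fix $u\neq0$. Some index $i$ satisfies $C_{j,i}\subseteq\{v:\langle v-t_j,u\rangle\le0\}$ for infinitely many $j$ in the subsequence. If $z\in S_i$, then for all large such $j$ the ball of radius $1/j$ around $a(z)$ meets $C_{j,i}$. Hence $\langle a(z)-t_j,u\rangle\le\|u\|/j$, and the claim follows in the limit. ∎

**Proof of Lemma 2.** Let $g:\mathcal Z\to\mathbb R^m$ have coordinates that span $\mathcal G$, so that $\sum_zg(z)=0$. Consider the following linear program over $B_0:\mathcal Z\to\mathbb D\mathcal Z$:
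$$\text{minimize }\sum_{z,y}\pi[z]B_0(z)[y]\,c(z,y)\quad\text{subject to }\sum_zg(z)B_0(z)[y]=0\ \text{ for all }y.$$
It is feasible, because any constant $B_0$ satisfies the constraints. By linear programming duality, its value is
$$\max_{a:\mathcal Z\to\mathbb R^m}\ \sum_z\min_y\bigl(\pi[z]\,c(z,y)+\langle a(y),g(z)\rangle\bigr).\tag{1}$$

Fix $a$, and take $t$ and the sets $S_i$ from Lemma 5. Replacing $a$ by $a-t$ does not change the sum in (1), since $\sum_zg(z)=0$. For each $z$, choose $i$ such that $\langle a(y)-t,g(z)\rangle\le0$ for all $y\in S_i$, and let $y$ be a point of $S_i$ nearest to $z$. This shows that the sum is at most
$$\mathbb E_\pi\max_ic(z,S_i)\le\max_i\mathbb E_\pi c(z,S_i)+\mathbb E_\pi\max_i\bigl(c(z,S_i)-\mathbb E_\pi c(\cdot,S_i)\bigr)\le2\tau\sqrt{2m\ln2},$$
where the last step uses Lemma 1(1) and (2). Hence an optimal $B_0$ has cost at most $2\tau\sqrt{2m\ln2}$.

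Now let $B(z)$ draw $y\sim B_0(z)$, and then draw $z'$ from the posterior of the input given $y$ under the prior $\pi$. If $y$ has probability zero under this prior, let $z'$ be a fixed point. Since $B$ is a post-processing of $B_0$, we have $B^\#(f)=0$ for all $f\in\mathcal G$.

When $z\sim\pi$, the pairs $(z,y)$ and $(z',y)$ have the same law. Therefore $z'\sim\pi$, and the triangle inequality gives $\mathbb E\,c(z,z')\le4\tau\sqrt{2m\ln2}\le5\tau\sqrt m$. ∎

### A.3 Properties of the Balanced Tupling Mechanism

We prove a weighted version of Theorem 1, which is also needed for Theorem 4. We write $\operatorname{mass}(\kappa)$ for the sum of the values of a function $\kappa$.

**Lemma 6.** Let $\rho_1,\dots,\rho_n\in\mathbb D\mathcal X$ be $\sigma$-concentrated, let $\omega\in\mathbb D[n]$ have full support, and put $\kappa_*[l,x]=\omega_l\rho_l[x]$. Let $V$ be a linear space of functions on $[n]\times\mathcal X$ with $\kappa_*\in V$ and $\dim V\le m+1$. Then there is a $Q:[n]\times\mathcal X\to\mathbb D(\mathcal X^n)$ such that:

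1. $Q^\#(\kappa)=\operatorname{mass}(\kappa)\cdot(\rho_1\times\dots\times\rho_n)$ for all $\kappa\in V$.
2. If $(l,x)\sim\kappa_*$ and $\bar y\sim Q(l,x)$, then $\bar y$ is independent of $l$, and $\mathbb E\,d(x,y_l)\le5\sigma\|\omega\|_2\sqrt m$.

*Proof.* Let $\pi=\rho_1\times\dots\times\rho_n$ and $c(\bar z,\bar y)=\sum_l\omega_ld(z_l,y_l)$. By Lemma 1(3), $\pi$ is $\sigma\|\omega\|_2$-concentrated for $c$.

Let $T(l,x)$ set $z_l=x$ and draw $z_j\sim\rho_j$ independently for $j\ne l$. Under $\kappa_*$, the tuple $\bar z$ has law $\pi$ and is independent of $l$. The space
$$\mathcal G=\{T^\#(\kappa):\kappa\in V,\ \operatorname{mass}(\kappa)=0\}$$
has dimension at most $m$, and its elements sum to zero. Take $B$ from Lemma 2, and let $Q$ run $T$ and then $B$.

Claim 1 follows by writing $\kappa$ as $\operatorname{mass}(\kappa)\kappa_*$ plus an element of $V$ of mass zero. Under $\kappa_*$, the pair $(\bar z,\bar y)$ is independent of $l$, and $x=z_l$. Hence
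$$\mathbb E\,d(x,y_l)=\sum_j\omega_j\,\mathbb E\,d(z_j,y_j)=\mathbb E\,c(\bar z,\bar y)\le5\sigma\|\omega\|_2\sqrt m .\qquad∎$$

**Proof of Theorem 1.** Apply Lemma 6 with $n=k$, $\rho_l=\mu$, uniform $\omega$, and $V=\operatorname{span}\{\omega\times\lambda:\lambda\in\Lambda\}$. Then $\dim V\le m+1$ and $\|\omega\|_2=1/\sqrt k$. Also $\kappa_*\in V$, because $\mu$ is a mixture of members of $\Lambda$. Drawing $l$ uniformly and running the resulting algorithm is exactly Algorithm 1. ∎

### A.4 The Achievable Tradeoff

**Proof of Lemma 3.** Divide the output of $A_1$ into $K$ consecutive groups of $h$ entries. Let $\nu_1$ be the law of a uniformly chosen group, and let $\nu_2$ be the output law of $A_2$. By perfect DistP, neither depends on $\lambda\in\Lambda$.

Let $A_1'(x)$ run $A_1(x)$ and return the first group containing an entry nearest to $x$. Then $L_\mu(A_1')=L_\mu(A_1)$. A union bound over the groups gives $(A_1')^\#(\lambda)\le K\nu_1$ pointwise, for all $\lambda\in\Lambda$.

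Put $p=K/(e^\varepsilon+K-1)$, so that $0<p\le\min\{1,Ke^{-\varepsilon}\}$. The mechanism $A$ works as follows.

- With probability $1-p$, it outputs $A_1'(x)$ followed by an independent sample of $\nu_2$.
- With probability $p$, it outputs an independent sample of $\nu_1$ followed by $A_2(x)$.

Its loss is at most $L_\mu(A_1)+pL_\mu(A_2)$. For $\lambda\in\Lambda$, its output law is
$$A^\#(\lambda)=\bigl((1-p)(A_1')^\#(\lambda)+p\nu_1\bigr)\times\nu_2 .$$
This lies pointwise between $p$ and $(1-p)K+p$ times $\nu_1\times\nu_2$. The ratio of these two factors is $e^\varepsilon$. ∎

**Proof of Theorem 2.** Fix an $m$-family. Let $r=m/k\ge1$ and $h=\lfloor k/2\rfloor\ge k/3$. Take $A_2$ from Theorem 1 with $h$ entries, so that $L_\mu(A_2)\le5\sigma\sqrt{3r}$.

First let $K=\lceil e^{2\varepsilon/3}\rceil\le2e^{2\varepsilon/3}$, and take $A_1$ from Theorem 1 with $Kh$ entries. Lemma 3 gives a loss of at most
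$$5\sigma\sqrt{3r}\,\bigl(K^{-1/2}+Ke^{-\varepsilon}\bigr)\le26\,\sigma r^{1/2}e^{-\varepsilon/3}.$$

Next let $K=\lfloor m/h\rfloor+1\le4r$. Then $Kh\ge m+1$, so Proposition 2 gives an $A_1$ with zero loss. Lemma 3 now gives a loss of at most
$$4re^{-\varepsilon}\cdot5\sigma\sqrt{3r}\le35\,\sigma r^{3/2}e^{-\varepsilon}.$$
The better of the two mechanisms proves the theorem. ∎

### A.5 The Lower Bound

**Proof of Lemma 4.** For an index $u=(t,a)$ of system $b\in\{1,2\}$, let $\Pr_u$ denote probability when $x\sim\mu(\cdot\mid E_u)$ and $\bar y\sim A(x)$. Say that $\bar y$ *marks* $u$ if $d_t(y_l,E_u)<\Delta_b$ for some $l$.

For each $t$, an entry $y_l$ marks at most one value $a$, by separation. Hence a tuple marks at most a fraction $1/K$ of the indices of system 1, and at most half of those of system 2. Let $\beta_b$ be the average of $\Pr_u[\bar y\text{ does not mark }u]$ over the indices $u$ of system $b$.

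We first bound the loss. If $x\in E_{t,a}$ and $(t,a)$ is unmarked, then $d_t(x,y_l)\ge\Delta_b$ for every $l$. For each $t$ the sets $E_{t,a}$ are disjoint. Therefore
$$\min_ld(x,y_l)\ge\Delta_b\sum_{u\text{ in system }b}\mathbf 1[x\in E_u\text{ and }u\text{ is unmarked}].$$
Taking expectations under $\mu$ gives
$$L_\mu(A)\ge\theta\,n_b\Delta_b\,\beta_b\qquad(b=1,2).\tag{2}$$

Next we use privacy. For $u$ in system 1 and $v$ in system 2, let $R_{uv}$ be the set of tuples that mark $u$ but not $v$. Then $\Pr_u[R_{uv}]\le e^\varepsilon\Pr_v[R_{uv}]+\delta$. We average this inequality over uniform and independent $u$ and $v$.

Every tuple leaves at least half of the indices $v$ unmarked, so the left side averages to at least $(1-\beta_1)/2$. Every tuple marks at most a fraction $1/K$ of the indices $u$, so $\Pr_v[R_{uv}]$ averages to at most $\beta_2/K$. Thus
$$\beta_1+\frac{2e^\varepsilon}K\beta_2\ge1-2\delta .$$
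One of the two terms is at least $(1-2\delta)/2$, and (2) completes the proof. ∎

**Choice of parameters.** The lower bounds below use $r=m/k\ge4$, $F=F(r,\varepsilon)$, and
$$K=\bigl\lfloor\min\{e^{2\varepsilon/3},r/2\}\bigr\rfloor,\qquad n_1=\lfloor r/(2K)\rfloor,\qquad n_2=\lfloor r/4\rfloor,\qquad q_1=Kk,\qquad q_2=2k .$$
These are positive integers with $n_1q_1+n_2q_2\le m$. Hence the family in Lemma 4 has at most $m+1$ members and is an $m$-family for $\mu$.

Since $\frac14\min\{e^{2\varepsilon/3},r\}\le K\le e^{2\varepsilon/3}$, we have
$$\sqrt{r/K}\ge F\qquad\text{and}\qquad\sqrt r\,Ke^{-\varepsilon}\ge F/4.\tag{3}$$
Together with $n_1\ge r/(4K)$ and $n_2\ge r/8$, this gives
$$\min\Bigl\{\sqrt{n_1},\ \frac K{2e^\varepsilon}\sqrt{n_2}\Bigr\}\ge\frac F{16\sqrt2}.\tag{4}$$

**Proof of Theorem 3.** Let $\mu$ be uniform on $[q_1]^{n_1}\times[q_2]^{n_2}$. Use the weighted Hamming metric in which each coordinate of the $b$-th factor has weight $\sigma\sqrt{2/n_b}$. The squared weights sum to $4\sigma^2$. By Lemma 1(3) and (4), every product distribution on this space is $\sigma$-concentrated.

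The sets $\{x:x_t=a\}$ for the coordinates $t$ of the $b$-th factor form an $(n_b,q_b,\sigma/\sqrt{2n_b},1)$-system. By Lemma 4 and (4), the loss is at least
$$\frac{1-2\delta}2\cdot\frac\sigma{\sqrt2}\cdot\frac F{16\sqrt2}=\frac{1-2\delta}{64}\,\sigma F.\qquad∎$$

### A.6 DistP and DP in the Wasserstein Space

**Proof of Theorem 4.** Write $\Lambda=\{\lambda_i\}$. The admissible mechanisms $A$ form a polytope, as do the admissible $M$, and the losses are linear in the mechanism. By the minimax theorem, it suffices in each inequality to fix a prior $w$ on $\Lambda$ and construct a mechanism whose $w$-average loss satisfies the bound. By continuity we may assume that $w$ has full support. Put $\mu=\sum_iw_i\lambda_i$. Choices on events of probability zero under $\mu$ are arbitrary.

*First inequality.* Let $M$ attain $L^{\rm pt}(k)$. On input $x$, the mechanism begins as follows.

1. Draw an index $J$ with $\Pr[J=j]=w_j\lambda_j[x]/\mu[x]$, and draw centers $\bar\nu\sim M(\lambda_J)$.
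2. Partition the indices $j$ into clusters according to the center $\nu_a$ nearest to $\lambda_j$, breaking ties by a fixed rule. Let $v$ be the conditional law of $J$ given $\bar\nu$ when $x\sim\mu$, and let $v_a$ be the $v$-mass of cluster $a$.
3. Give each cluster with $v_a>0$ exactly $\lceil kv_a\rceil$ slots, each of weight $v_a/\lceil kv_a\rceil$. There are at most $2k$ slots, and their weights $\omega_l$ are at most $1/k$ and sum to one.
4. Choose a uniformly random slot $l$ of the cluster of $J$, and label it $J$. Label every other slot independently with a sample of $v$ conditioned on that slot's cluster. Let $\bar j$ be the vector of labels.

Suppose that $x\sim\mu$. Then $J\sim w$, and $x\sim\lambda_J$ given $(J,\bar\nu,l,\bar j)$. Given $\bar\nu$, the slot $l$ has law $\omega$. Given $\bar\nu$ and $l$, all the labels, including that of slot $l$, are independent samples of $v$ conditioned on their clusters. Hence $\bar j$ and $l$ are independent given $\bar\nu$, and the conditional law of $(l,x)$ given $(\bar\nu,\bar j)$ is
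$$\kappa_*[l,x]=\omega_l\,\lambda_{j_l}[x].$$

For fixed $(\bar\nu,\bar j)$, let $\kappa_i[l,x]$ be the joint probability of $(\bar\nu,\bar j,l,x)$ when $x\sim\lambda_i$. The space $V=\operatorname{span}\{\kappa_i\}$ has dimension at most $m+1$. It contains $\kappa_*$, which is proportional to $\sum_iw_i\kappa_i$. The mechanism ends as follows.

5. Apply to $(l,x)$ the algorithm of Lemma 6 for $V$, $\omega$, and the distributions $\lambda_{j_1},\lambda_{j_2},\dots$ named by the labels.
6. Move the entries independently, each by an optimal coupling from the distribution named by its label to the center of its cluster. Output the resulting tuple.

We check privacy. Under any $\lambda_i$ and given $(\bar\nu,\bar j)$, step 5 outputs a sample of $\lambda_{j_1}\times\lambda_{j_2}\times\cdots$. Hence step 6 outputs independent samples of the centers of the slots. This law is determined by $\bar\nu$, so the output law is the image of the law of $\bar\nu$ under one fixed channel. Under each $\lambda_i$, the law of $\bar\nu$ is a mixture of the laws $M(\lambda_j)$. Any two such mixtures satisfy the $(\varepsilon,\delta)$ inequality, which proves DistP.

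We check the loss under $\mu$, using the entry in slot $l$. Since $\|\omega\|_2^2\le1/k$, step 5 moves this entry by at most $5\sigma\sqrt{m/k}$ on average. By Lemma 6, the entry then has law $\lambda_J$ given $(\bar\nu,\bar j,l)$. Hence step 6 moves it on average by $\mathbb E\min_aW_1(\lambda_J,\nu_a)\le L^{\rm pt}(k)$.

*Second inequality.* Let $A$ attain $L^{\rm dist}(k)$. Draw $I\sim w$, $x\sim\lambda_I$ and $\bar y\sim A(x)$, and let $l$ be the first position nearest to $x$. For each $a\in[k]$, draw a fresh pair $(I_a,x_a)$ from the conditional law of $(I,x)$ given $\bar y$ and the event $l=a$.

The tuple $(\lambda_{I_1},\dots,\lambda_{I_k})$ is a randomized function of $\bar y$ alone. Its law given $I=i$ therefore defines a mechanism $M(\lambda_i)$ that provides $(\varepsilon,\delta)$-DP.

Put $(I',x')=(I_l,x_l)$. Then $(I',x',\bar y,l)$ and $(I,x,\bar y,l)$ have the same law, so $\mathbb E\,d(x,x')\le2L^{\rm dist}(k)$. Choose $1$-Lipschitz functions $\varphi_{ij}$ with $W_1(\lambda_i,\lambda_j)=\mathbb E_{\lambda_i}\varphi_{ij}-\mathbb E_{\lambda_j}\varphi_{ij}$. Then
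$$W_1(\lambda_I,\lambda_{I'})\le\max_j\bigl(\mathbb E_{\lambda_I}\varphi_{Ij}-\varphi_{Ij}(x)\bigr)+d(x,x')+\max_i\bigl(\varphi_{iI'}(x')-\mathbb E_{\lambda_{I'}}\varphi_{iI'}\bigr).$$
Given $I$ we have $x\sim\lambda_I$, and given $I'$ we have $x'\sim\lambda_{I'}$. By Lemma 1(1), each maximum has expectation at most $\sigma\sqrt{2\ln(m+1)}$. The average loss of $M$ is at most $\mathbb E\,W_1(\lambda_I,\lambda_{I'})$, and $2\sqrt2<3$.

*Optimality of the additive term.* Take the family from the proof of Theorem 3 for tuples of size $2k$. It has at most $m+1$ members, including $\mu$. All are product distributions, hence $\sigma$-concentrated. For fixed $\varepsilon$ and $\delta<1/2$, that proof gives $L^{\rm dist}(2k)=\Omega(\sigma\sqrt{m/k})$.

Each member can be coupled with $\mu$ so that the samples differ in at most one coordinate. The mechanism $M$ that always outputs $\mu$ therefore shows $L^{\rm pt}(k)\le\max_b\sigma\sqrt{2/n_b}=O(\sigma\sqrt{k/m})$. ∎

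### A.7 Locations and Traces

**Proof of Theorem 5.** For the upper bound, divide the unit square into $\lfloor\sqrt h\rfloor^2$ equal squares and output a fixed grid point from each square that contains one. This constant $h$-tuple mechanism provides perfect DistP with loss at most $3/\sqrt h$, which equals $5\sigma\sqrt{m/h}$ for $\sigma=3/(5\sqrt m)$. The proof of Theorem 2 uses Theorem 1 only through such a bound. Hence $L^*\le21F/\sqrt m$.

For the lower bound, let $q\le m$ and divide the unit square into $\lceil\sqrt q\rceil^2$ equal squares. In $q$ of them, take the concentric square of half the side length. These smaller squares have area at least $1/(16q)$ and pairwise distance at least $1/(4\sqrt q)$. For large $N$, their grid points form a $(1,q,\frac1{8\sqrt q},\frac1{20})$-system.

Apply Lemma 4 to these systems for $q=Kk$ and $q=2k$, with $K$ as in Section A.5. The family has at most $1+Kk+2k\le m+1$ members. Using $1/\sqrt k=\sqrt{r/m}$ and (3), we obtain
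$$L^*=\Omega\Bigl(\frac1{\sqrt m}\min\bigl\{\sqrt{r/K},\ \sqrt r\,Ke^{-\varepsilon}\bigr\}\Bigr)=\Omega\bigl(F/\sqrt m\bigr).\qquad∎$$

**Proof of Theorem 6.** By Lemma 1(3) and (4), $\rho^N$ is $D/(2\sqrt N)$-concentrated. The upper bound follows from Theorem 2.

For the lower bound, put $\eta=1/(2+\sqrt{2\ln m})$. We claim that for all $n\le m$ and $2\le q\le m$, and all large $N$, there is an $(n,q,\Delta,1/8)$-system with
$$n\Delta\ge\frac{\eta s\sqrt n}{2\sqrt{2N}}.\tag{5}$$
Applying Lemma 4 and (4) to these systems for $(n_1,q_1)$ and $(n_2,q_2)$ then proves the theorem.

Let $\varphi$ be $1$-Lipschitz with mean zero and variance $s^2$ under $\rho$. Let $\ell$ be the largest multiple of $2^q$ not exceeding $N/n$, so that $\ell\ge N/(2n)$ for large $N$. Choose $n$ disjoint blocks of $\ell$ positions, and let $d_t$ be the contribution of block $t$ to $d$. Assign to the positions $j$ of each block sign vectors $\xi_j\in\{\pm1\}^q$, using every sign vector equally often. Define
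$$Z_{t,a}(x)=\frac1{s\sqrt\ell}\sum_{j\in\text{block }t}\xi_{j,a}\,\varphi(x_j),\qquad E_{t,a}=\{x:Z_{t,a}(x)>Z_{t,a'}(x)+\eta\ \text{ for all }a'\ne a\}.$$

We first check separation. Between a point of $E_{t,a}$ and a point of $E_{t,a'}$, the function $Z_{t,a}-Z_{t,a'}$ changes by more than $2\eta$. This function is $\frac{2N}{s\sqrt\ell}$-Lipschitz for $d_t$. Hence we may take $2\Delta=\eta s\sqrt\ell/N$, which gives (5).

It remains to check the measures. The vector $(Z_{t,a})_{a\in[q]}$ has identity covariance. By the central limit theorem, it converges in law to a standard Gaussian vector $(G_a)$ as $N\to\infty$. Let $u$ satisfy $\Pr[G_1>u]=1/q$, so that $0\le u\le\sqrt{2\ln m}$. The Gaussian hazard rate at $x\ge0$ is at most $x+1$. Therefore
$$\Pr[G_a>u+\eta]\ge\frac1q\,e^{-\eta(u+\eta+1)}\ge\frac1{eq}.$$
Independently, all the other coordinates are at most $u$ with probability $(1-1/q)^{q-1}\ge1/e$. Thus $\liminf_N\rho^N[E_{t,a}]\ge1/(e^2q)>1/(8q)$, which proves the claim. ∎
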